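# On the Classes of Sets for Which the Major–Rejtő Tail Estimate of Multiple Stochastic Integrals Holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the standardized empirical measure of an i.i.d. sample with a non-atomic distribution on a separable metric space $X$. Major and Rejtő bounded the tail of

$$Z_n(f)=\sup_{A\in\mathcal C}\left|\int_A\int_X\cdots\int_X f(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s)\right|$$

by $C\exp\{-\alpha x^{2/s}\}$ when $|f|\le1$, $f$ is zero on the diagonals, and $\mathcal C$ is an increasing family of sets. We determine how far $\mathcal C$ can be enlarged. For every $s$ we give a Donsker class in the unit square for which the estimate holds up to multiplicity $s$, while at multiplicity $s+1$ the sequence $Z_n(f)$ is not even bounded in probability for some $f$. For every pointwise measurable class containing $X$, and for $n\ge s$, $1\le p\le n$, we find $\sup_f\|Z_n(f)\|_p$ up to factors depending only on $s$. This gives necessary and sufficient conditions for the estimate, both for one multiplicity and for all of them. For the lower layers of the unit square with the uniform distribution, $\sup_fEZ_n(f)$ has exact order $(\log n)^{(2s+1)/4}$.

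*Key words and phrases.* Multiple stochastic integrals, empirical measure, Donsker class, lower bounds.

## 1. Introduction

This paper is about the supremum in the first coordinate of a multiple integral with respect to a standardized empirical measure. In paper [mr] the domain of this coordinate runs through an increasing family of sets. We ask which other families can take its place.

The question arises when an estimator is linearized. For instance, if $\int_A\int_X f\,d\mu\,d\mu$ is estimated by substituting the empirical measure for $\mu$, then the largest error of the linear approximation over $A\in\mathcal C$ is $Z_n(f)/n$, with $s=2$. The set $A$ restricts only one variable, so one might expect this error to be of order $1/n$ on every Donsker class, that is, whenever the central limit theorem holds uniformly on $\mathcal C$. We show that this is false, and that each new multiplicity imposes a strictly stronger condition.

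Let $\xi_1,\xi_2,\dots$ be independent, with non-atomic distribution $\mu$ on a separable metric space $(X,\mathcal X)$, and put $\mu_n=n^{-1/2}\sum_{i\le n}(\delta_{\xi_i}-\mu)$. Let $\mathcal F_s$ consist of the measurable functions on $X^s$ with $|f|\le1$ which vanish whenever two coordinates agree. Define $Z_n(f)$ as in the abstract. We call $\mathcal C\subseteq\mathcal X$ *$s$-admissible* if there are $C,\alpha>0$ such that

$$P(Z_n(f)\ge x)\le C\exp\{-\alpha x^{2/s}\}\quad\text{for all } n\ge1,\ f\in\mathcal F_s,\ x>0.\tag{1.1}$$

The result of [mr], which extends that of [m88], is the following.

**Theorem A.** *An increasing family $X_t$, $0\le t\le1$, with $X_0=\emptyset$, $X_1=X$ and $\mu(X_t)=t$ is $s$-admissible for every $s$, with constants depending only on $s$.*

Our examples are defined on $X=[0,1]^2$ with Lebesgue measure. Let $\omega\colon(0,1]\to(0,1]$ be non-decreasing, with $\omega(h)/\sqrt h$ non-increasing. Let $\Phi_\omega$ consist of the continuous functions $\varphi$ on $[0,1]$ with $|\varphi(0)|<2$, $|\varphi(1)|<2$ and

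$$|\varphi(x+h)-2\varphi(x)+\varphi(x-h)|\le h\,\omega(h)\quad\text{if } 0\le x-h<x+h\le1 .$$

Let $\mathcal C_\omega$ be the class of the sets $A_\varphi=\{(x,y)\in X\colon y\le\varphi(x)\}$, $\varphi\in\Phi_\omega$.

**Theorem 1.** *The class $\mathcal C_\omega$ is $s$-admissible if and only if*

$$\int_0^1\sqrt{\omega(h)}\,\left(\log\frac eh\right)^{(s-1)/2}\frac{dh}h<\infty.\tag{1.2}$$

*If the integral diverges, then $Z_n(f)$ is not bounded in probability for some fixed $f\in\mathcal F_s$. In particular, if $\omega(h)=(2\beta+\log\frac1h)^{-\beta}$ with $\beta>2$, then $\mathcal C_\omega$ is a Donsker class, and it is $s$-admissible exactly when $s<\beta-1$.*

Theorem 1 rests on a two-sided estimate for general classes. From now on all classes are assumed to have the following property, which makes the suprema below measurable.

**Property (i).** $X\in\mathcal C$, and there is a countable subclass such that every $1_A$, $A\in\mathcal C$, is the pointwise limit of a sequence of indicators from this subclass.

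With independent random signs $\varepsilon_i$ and a bounded measurable function $g$ put

$$R_n(g)=\sup_{A\in\mathcal C}\Big|n^{-1/2}\sum_{i=1}^n\varepsilon_i\,g(\xi_i)1_A(\xi_i)\Big|,\qquad \rho_n(g)=ER_n(g).$$

If $g$ is random, it is taken independent of the $\xi_i$ and $\varepsilon_i$, and $\rho_n(g)$ is computed with $g$ fixed. A *unit Gaussian field* is a random function $G(u)=\langle v(u),\gamma\rangle$, where $\gamma$ is a standard Gaussian vector in some $\mathbb R^d$ and $v\colon X\to\mathbb R^d$ is measurable with $|v|\le1$. Define

$$M_n(k)=\sup_G E\rho_n(|G|^k),\quad k=1,2,\dots,\qquad M_n(0)=\rho_n(1).$$

**Theorem 2.** *(i) There are $c_s,C_s>0$, depending only on $s$, such that for $n\ge s$ and $1\le p\le n$*

$$c_s\le\frac{\sup_{f\in\mathcal F_s}\|Z_n(f)\|_p}{M_n(s-1)+p^{(s-1)/2}M_n(0)+p^{s/2}}\le C_s.\tag{1.3}$$

*The upper bound holds for all $n\ge1$ and $p\ge1$.*

*(ii) The following are equivalent:*

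- *(a) $\mathcal C$ is $s$-admissible;*
- *(b) for each $f\in\mathcal F_s$ the sequence $Z_n(f)$ is bounded in probability;*
- *(c) $\sup_nM_n(s-1)<\infty$.*

*When they hold, $\alpha$ in (1.1) can be chosen depending only on $s$.*

If all multiplicities are required, as in Theorem A, then the Gaussian fields can be eliminated. Put

$$\tau_n(N)=\sup\frac1N\sum_{j=1}^N\rho_n(1_{B_j}),\qquad\tau(N)=\sup_n\tau_n(N),$$

where the first supremum is over disjoint measurable sets $B_1,\dots,B_N$. Let $H(\delta)$ be the logarithm of the least number of pairs $A^-\subseteq A^+$, with $\mu(A^+\setminus A^-)\le\delta^2$, such that every $A\in\mathcal C$ lies between the members of some pair.

**Theorem 3.** *(i) For $k\ge1$ and $n\ge1$*

$$c_k\sup_N\,(\log N)^{k/2}\tau_n(N)\le M_n(k)\le C_k\sum_{j=0}^\infty(j+1)^{k/2-1}\tau_n(2^j).\tag{1.4}$$

*(ii) $\mathcal C$ is $s$-admissible for every $s$ if and only if $\tau(N)=O((\log N)^{-a})$ for every $a>0$.*

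*(iii) $\mathcal C$ is $s$-admissible if*

$$\int_0^1\sqrt{1+H(\delta)}\,\left(\log\frac e\delta\right)^{(s-1)/2}d\delta<\infty.\tag{1.5}$$

The proof of Theorem 1 shows that (1.5) is also necessary for the classes $\mathcal C_\omega$, so its logarithmic factor cannot be reduced to a smaller power. Our last result gives the largest possible loss compared with the case $s=1$. A *lower layer* is a subset of $[0,1]^2$ which contains $[0,x]\times[0,y]$ whenever it contains $(x,y)$.

**Theorem 4.** *For $n\ge\max(s,2)$ we have $\sup_{f\in\mathcal F_s}EZ_n(f)\le C_s(\log n)^{(s-1)/2}M_n(0)$. This order is attained by the closed lower layers with Lebesgue measure, for which*

$$c_s(\log n)^{(2s+1)/4}\le\sup_{f\in\mathcal F_s}EZ_n(f)\le C_s(\log n)^{(2s+1)/4}.$$

*Remark:* The closest earlier result is that of Major [m06]. It treats families of kernels with polynomial covering numbers, and so gives (1.1) for Vapnik–Červonenkis classes. The chaining bounds for general degenerate $U$-processes in [np] and [ag] require the $s/2$-th power of an entropy to be integrable. For an entropy of order $\delta^{-r}$ this means $r<2/s$, whereas (1.5) allows every $r<2$. Adamczak [ad] bounds the moments of vector-valued $U$-statistics by expected suprema, which remain to be estimated. We know of no earlier characterization of the admissible classes for $s\ge2$, and of no earlier Donsker class shown to violate (1.1).

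We claim no novelty for $s=1$. Choosing a boundary curve scale by scale, as in Section 4, goes back to Dudley [d82]; the new element is a Gaussian field which steers the curve. The bounds (1.4) are modelled on those of Sudakov and Dudley. The number $M_n(1)$ is a Gaussian summing norm in the sense of [lp], and testing a norm on disjoint sets is familiar from the theory of operators on $C(K)$, see [pi].

Section 2 contains four lemmas. Theorems 2 and 3 are proved in Section 3. Section 4 contains the examples, including two which show that neither side of (1.4) is a criterion for a single multiplicity.

## 2. Proof of some auxiliary Lemmas

The letters $c,C$ denote positive constants which may change from line to line and may depend on the multiplicity. The letter $\zeta$ denotes a standard normal variable.

The functional $\rho_n$ is a seminorm. By the contraction principle ([lt], Theorem 4.4), Jensen's inequality and the triangle inequality,

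$$\rho_n(g)\le\rho_n(g')\ \text{ if }|g|\le|g'|,\qquad\rho_n(Eg)\le E\rho_n(g),\qquad\rho_n(g)\le\sqrt n\int|g|\,d\mu.\tag{2.1}$$

Moreover, $\sqrt n\rho_n(g)$ is non-decreasing and subadditive in $n$. We also have

$$\tfrac12\le M_n(0)\le2M_n(k),\qquad M_n(j)\le M_n(0)+M_n(k)\quad\text{for }0\le j\le k.\tag{2.2}$$

These three inequalities follow from $X\in\mathcal C$, from the choice $G\equiv\zeta$, and from $|G|^j\le1+|G|^k$, respectively.

**Lemma 1.** *For $p\ge2$ and non-random $g$, $\ \|R_n(g)-\rho_n(g)\|_p\le2\sqrt p\,\|g\|_{L^p(\mu)}$.*

*Proof.* We use Yurinskii's argument ([lt], Section 6.3). Reveal the pairs $(\xi_i,\varepsilon_i)$ one by one. Deleting the $i$-th summand changes $R_n(g)$ by at most $n^{-1/2}|g(\xi_i)|$. Hence the martingale differences of $R_n(g)$ satisfy $|d_i|\le n^{-1/2}(|g(\xi_i)|+\int|g|\,d\mu)$. It remains to apply the inequality $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$, valid for all martingale differences and $p\ge2$ (see [ri]). ∎

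The next lemma shows that powers of Gaussian fields are, up to a constant, the worst multipliers of a given degree.

**Lemma 2.** *Let $j\ge1$, let $\gamma^1,\dots,\gamma^j$ be independent standard Gaussian vectors, and let*

$$\Gamma(u)=\sum a_{i_1,\dots,i_j}(u)\,\gamma^1_{i_1}\cdots\gamma^j_{i_j},\qquad\sum a_{i_1,\dots,i_j}(u)^2\le1,$$

*with measurable coefficients. Then for $p\ge2$*

$$\|\Gamma(u)\|_p\le p^{j/2},\qquad\|\rho_n(\Gamma)\|_p\le C\big(M_n(j)+p^{j/2}M_n(0)\big).$$

*Proof.* First let $G=\langle v,\gamma\rangle$ be a unit Gaussian field, and put $\Theta(\gamma)=\rho_n(|G|^j)^{1/j}$. The inequality $|a+b|^j\le\lambda^{1-j}|a|^j+(1-\lambda)^{1-j}|b|^j$, together with (2.1) and optimization in $\lambda\in(0,1)$, shows that $\Theta$ is a seminorm. Since $\Theta(\gamma)\le M_n(0)^{1/j}|\gamma|$, its Lipschitz constant is at most $M_n(0)^{1/j}$. Gaussian concentration gives $\|\Theta\|_{jp}\le E\Theta+C\sqrt{p}\,M_n(0)^{1/j}$. As $E\Theta\le M_n(j)^{1/j}$, we get

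$$\|\rho_n(|G|^j)\|_p\le C\big(M_n(j)+p^{j/2}M_n(0)\big).\tag{2.3}$$

Next let $T(u)$ be matrices of Hilbert–Schmidt norm at most 1. Take an independent standard Gaussian vector $\gamma'$, and put

$$v(u)=\tfrac12\,T(u)^*\gamma'\cdot1\{|T(u)^*\gamma'|\le2\}.$$

Fix $u$ and $\gamma$. The event $|T(u)^*\gamma'|>2$ has probability at most $1/4$. The event $|\langle T(u)\gamma,\gamma'\rangle|\ge|T(u)\gamma|/2$ has probability at least $1/2$. Writing $E'$ for expectation in $\gamma'$, we conclude that

$$|T(u)\gamma|^j\le4^{j+1}E'|\langle v(u),\gamma\rangle|^j\quad\text{for all }u.$$

For fixed $\gamma'$ the function $\langle v,\gamma\rangle$ is a unit Gaussian field. By (2.1) and Minkowski's inequality, (2.3) therefore remains true, with a larger constant, when $|G|$ is replaced by $|T\gamma|$.

Finally, let $a^{(q)}(u)$ be the array obtained from $a(u)$ by summing its first $q$ indices against $\gamma^1,\dots,\gamma^q$. Divide $a^{(q-1)}(u)$ by its Euclidean norm, with $0/0=0$, and regard the result as a matrix $T_q(u)$ acting on the $q$-th index. Then $|a^{(q)}|=|a^{(q-1)}|\,|T_q\gamma^q|$, so

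$$|\Gamma|\le\prod_{q=1}^j|T_q\gamma^q|\le\frac1j\sum_{q=1}^j|T_q\gamma^q|^j.$$

The matrix $T_q$ depends only on $\gamma^1,\dots,\gamma^{q-1}$. Applying the previous paragraph conditionally to each term of the sum proves the second assertion. The first follows from the product bound, since the conditional $L^p$ norm of $|T_q(u)\gamma^q|$ is at most $\|\zeta\|_p\le\sqrt p$. ∎

**Lemma 3.** *If $B$ is a jointly measurable random set and $P(u\in B)\le1/N$ for all $u$, then $E\rho_n(1_B)\le e\,\tau_n(N)$.*

*Proof.* Take independent copies $B_1,\dots,B_N$ of $B$. The sets $B_j'=B_j\setminus\bigcup_{i\ne j}B_i$ are disjoint, and

$$E(1_{B_j'}\mid B_j)\ge(1-1/N)^{N-1}1_{B_j}\ge e^{-1}1_{B_j}.$$

By (2.1), $E\rho_n(1_{B_j'})\ge e^{-1}E\rho_n(1_B)$. Now average over $j$. ∎

The last lemma collects two known reductions, for which see [m13] and [dg]. We include their short proofs. Let $P_q$ denote integration with respect to $\mu$ in the $q$-th variable, and let $Q_q=I-P_q$. For a function $h$ of $l$ variables put $U_l(h)=n^{-l/2}\sum h(\xi_{i_1},\dots,\xi_{i_l})$, the sum being over distinct indices not exceeding $n$.

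**Lemma 4.** *(i) Let $h\in\mathcal F_s$. For $V\subseteq\{1,\dots,s\}$ regard $h_V=\prod_{q\in V}Q_q\prod_{q\notin V}P_q\,h$ as a function of $|V|$ variables. Whenever the sample points are distinct,*

$$\int h\,d\mu_n\dots d\mu_n=\sum_V\kappa_{n,s,|V|}\,U_{|V|}(h_V),\qquad|\kappa_{n,s,l}|\le C.$$

*(ii) Let $g_A$ be countably many uniformly bounded functions on $X^l$. With independent copies $(\xi^q_i,\varepsilon_i^q)$ of $(\xi_i,\varepsilon_i)$, and $p\ge1$,*

$$\Big\|\sup_A|U_l(Q_1\cdots Q_lg_A)|\Big\|_p\le(2l)^l\Big\|\sup_A\Big|n^{-l/2}\sum_{i_1,\dots,i_l=1}^n\varepsilon^1_{i_1}\cdots\varepsilon^l_{i_l}\,g_A(\xi^1_{i_1},\dots,\xi^l_{i_l})\Big|\Big\|_p.$$

*Proof.* (i) Integrate the identity $h=\sum_Vh_V$ off the diagonals, and expand each $\mu_n$. A term with $\mu$ in a coordinate of $V$ vanishes. If $l=|V|>n$, no term remains. Otherwise the remaining terms add up to $U_l(h_V)$ times

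$$n^{-(s-l)/2}\sum_{j=0}^{s-l}\binom{s-l}j(n-l)(n-l-1)\cdots(n-l-j+1)\,(-n)^{s-l-j}.$$

This is the derivative of order $s-l$ at zero of $(1+z/\sqrt n)^{n-l}e^{-z\sqrt n}$. Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$, that function is bounded by $e^{l+1/2}$ on $|z|=1$. Cauchy's estimate bounds the derivative.

(ii) Place the indices independently and uniformly into $l$ groups. The sum over distinct indices is $l^l$ times the average of the sums in which $i_q$ runs through the $q$-th group. For fixed groups the $l$ subsamples are independent. Since the kernel is centred in every variable, Jensen's inequality lets us enlarge each subsample to size $n$. Symmetrization in the $q$-th sample then replaces $Q_q$ by random signs, at the cost of a factor 2. ∎

## 3. Proof of Theorems 2 and 3

In the proof of Theorem 2 we write $k=s-1$.

*The upper bound in (1.3).* We may assume that $p\ge2$ and that $\mathcal C$ is countable. Apply Lemma 4(i) to $h=1_A(u_1)f$.

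Suppose that $1\in V$ and $|V|=j+1$. Use Lemma 4(ii) with $g_A=1_A(u_1)\prod_{q\notin V}P_qf$. By Jensen's inequality, the signs $\varepsilon^2,\dots,\varepsilon^{j+1}$ may be replaced by standard normal variables at the cost of a constant factor. Now condition on the samples $\xi^2,\dots,\xi^{j+1}$. The supremum becomes $R_n(\Gamma)$ with $\Gamma$ as in Lemma 2, because there are $n^j$ coefficients, each bounded by $n^{-j/2}$. (For $j=0$ the function $\Gamma$ is non-random and $|\Gamma|\le1$.) Lemmas 1 and 2 give

$$\|R_n(\Gamma)\|_p\le\|\rho_n(\Gamma)\|_p+2\sqrt p\left(\int E|\Gamma|^p\,d\mu\right)^{1/p}\le C\big(M_n(j)+p^{j/2}M_n(0)+p^{(j+1)/2}\big).$$

By (2.2) this is bounded by a constant times the denominator in (1.3).

Suppose that $1\notin V$ and $|V|=j$. Then $U_j(h_V)=\int_AU_j(Q_1\cdots Q_jg_u)\,\mu(du)$, where $|g_u|\le1$ and $g_u$ does not depend on $A$. The supremum over $A$ is at most the integral over $X$ of the absolute value. Its $L^p$ norm is at most $Cp^{j/2}$, by Minkowski's inequality, Lemma 4(ii) for a single kernel, the same passage to normal variables, and the first assertion of Lemma 2. Summing over $V$ proves the upper bound.

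*The lower bound in (1.3).* By monotone convergence we may assume that $\mathcal C$ is finite. Fix a unit Gaussian field $G=\langle v,\gamma\rangle$. By (2.1) and uniform approximation we may assume that $|v|\equiv1$ and that $v$ takes finitely many values.

The class $\mathcal C$ and the function $v$ generate a finite algebra. Since $\mu$ has no atoms, there are functions $\chi,\varepsilon,w$ on $X$ which are independent of this algebra and of each other, with $\chi$ uniform on $\{1,\dots,s\}$, $\varepsilon$ uniform on $\{-1,1\}$, and $w$ standard Gaussian in $\mathbb R^d$. We call $\chi(u)$ the colour of $u$, and define

$$f(u_1,\dots,u_s)=\varepsilon(u_1)1\{\chi(u_1)=1\}\prod_{q=2}^s\operatorname{sgn}\langle v(u_1),w(u_q)\rangle\,1\{\chi(u_q)=q\}.$$

Then $f\in\mathcal F_s$. For $A\in\mathcal C$ the function $1_A(u_1)f$ has integral zero in each variable, so every $\mu_n$ in $Z_n(f)$ can be replaced by $n^{-1/2}\sum\delta_{\xi_i}$.

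Put $m=\lceil n/(2s)\rceil$. The probability that each colour occurs at least $m$ times is positive for $n\ge s$ and tends to 1, hence it is at least $c$. On this event keep the first $m$ points of each colour, and integrate out the values of $\varepsilon$ and $w$ at the other points. Jensen's inequality gives

$$\|Z_n(f)\|_p\ge c\,\|R_m(S_1\cdots S_k)\|_p,\qquad S_q(u)=m^{-1/2}\sum_{i=1}^m\operatorname{sgn}\langle v(u),w_{q,i}\rangle,\tag{3.1}$$

where the $w_{q,i}$ are independent standard Gaussian vectors.

First take $v$ constant. Then the $S_q$ are independent normalized sums of $m$ signs. Such a sum has $L^p$ norm at least $c\sqrt{\min(p,m)}\ge c\sqrt p$. Since $X\in\mathcal C$, also $\|R_m(1)\|_p\ge c\sqrt p$. Thus

$$\sup_f\|Z_n(f)\|_p\ge c\,p^{k/2}\big(M_m(0)+\sqrt p\big).\tag{3.2}$$

Now let $v$ be general and $k\ge1$. Put $\gamma^q=m^{-1/2}\sum_iw_{q,i}$ and $G_q=\langle v,\gamma^q\rangle$. Given $\gamma^q$, the variable $\langle v(u),w_{q,i}\rangle$ is normal with mean $G_q(u)/\sqrt m$ and variance $1-1/m$. Since $P(|\zeta|\le t)\ge\frac12\min(t,1)$,

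$$|E(S_q(u)\mid\gamma^q)|\ge\tfrac12\min(|G_q(u)|,\sqrt m).$$

By (2.1) and (3.1) it follows that $EZ_n(f)\ge cY$, where

$$Y=E\rho_m\Big(\prod_{q=1}^k\min(|G_q|,\sqrt m)\Big).$$

The second inequality in (2.1) gives $Y\ge cM_m(0)\ge c/2$. The third then removes the truncation:

$$E\rho_m(G_1\cdots G_k)\le Y+k\sqrt m\,E\big(|\zeta|\,1\{|\zeta|>\sqrt m\}\big)\le CY.$$

We may realize $\gamma$ as $k^{-1/2}\sum_q\gamma^q$. Then $E(G_1\cdots G_k\mid\gamma)=k^{-k/2}\mathrm{He}_k(G)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. As $|x|^k\le C(1+|\mathrm{He}_k(x)|)$, we obtain

$$E\rho_m(|G|^k)\le C\big(M_m(0)+E\rho_m(G_1\cdots G_k)\big)\le CY\le C\,EZ_n(f).\tag{3.3}$$

Finally, $m\le n\le2sm$, so monotonicity and subadditivity of $\sqrt n\rho_n$ give $\rho_n\le2s\rho_m$. The lower bound follows from (3.2) and (3.3).

*Proof of Theorem 2(ii).* Assume (c). By (1.3) and (2.2), $\|Z_n(f)\|_p\le2C_sp^{s/2}$ for $p\ge p_0$, where $p_0$ depends only on $s$, $\mu$ and $\mathcal C$. Markov's inequality yields $P(Z_n(f)\ge2eC_sp^{s/2})\le e^{-p}$ for these $p$. This proves (a), with $\alpha$ depending only on $s$. Clearly (a) implies (b).

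Assume (b), and fix $\theta>0$. Consider the Banach space of bounded measurable functions vanishing on the diagonals, with the supremum norm. On it each $Z_n$ is a random seminorm, bounded by $(2\sqrt n)^s\|f\|_\infty$. The sets

$$\{f\colon P(Z_n(f)>j)\le\theta\text{ for all }n\},\qquad j=1,2,\dots,$$

are therefore closed, and by (b) they cover the space. By Baire's theorem one of them contains a ball. Taking differences and rescaling, we find $x_0$ such that $P(Z_n(f)>x_0)\le2\theta$ for all $n$ and all $f\in\mathcal F_s$.

On the other hand, for $n\ge s$ relations (1.3) and (2.2) provide $f\in\mathcal F_s$ with $EZ_n(f)\ge cM_n(k)$ and $\|Z_n(f)\|_2\le CM_n(k)$. By the Paley–Zygmund inequality, $P(Z_n(f)>cM_n(k)/2)\ge c^2/(4C^2)$. Choosing $2\theta$ smaller than this number, we get $M_n(k)\le2x_0/c$. This proves (c), and Theorem 2 is proved. ∎

*Proof of Theorem 3.* (i) Given disjoint sets $B_1,\dots,B_N$, take $G=\sum_j\gamma_j1_{B_j}$. The index $j^*$ of the largest $|\gamma_j|$ is uniformly distributed and independent of $\max_j|\gamma_j|$. Since $|G|^k\ge\max_j|\gamma_j|^k\,1_{B_{j^*}}$,

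$$E\rho_n(|G|^k)\ge E\max_j|\gamma_j|^k\cdot\frac1N\sum_j\rho_n(1_{B_j}).$$

As $E\max_j|\gamma_j|^k\ge c(\log N)^{k/2}$, this gives the lower bound.

For the upper bound put $x_j=\sqrt{2j\log2}$. Every unit Gaussian field satisfies $P(|G(u)|>x_j)\le2^{-j}$ and

$$|G|^k\le\sum_{j\ge0}(x_{j+1}^k-x_j^k)\,1\{|G|>x_j\}.$$

Here $x_{j+1}^k-x_j^k\le C(j+1)^{k/2-1}$, and Lemma 3 applies to each term.

(ii) This follows from (i) and Theorem 2(ii). Note that $\tau(N')\le\tau(1)\le N\tau(N)$ for all $N,N'$, so all values of $\tau$ are finite if one of them is.

(iii) We use the bracketing maximal inequality ([vw], Theorem 2.14.2). It states that the expected supremum of the standardized empirical process over a class with envelope $F$ is at most $C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\delta)}\,d\delta$, where $N_{[\,]}$ is the $L^2$ bracketing number.

Apply it to the functions $(u,\varepsilon)\mapsto\varepsilon1_{A\cap B}(u)$, $A\in\mathcal C$, with envelope $1_B$. We get $\rho_n(1_B)\le CJ(\sqrt{\mu(B)})$, where $J(t)=\int_0^t\sqrt{1+H(\delta)}\,d\delta$. By concavity,

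$$\tau(N)\le CJ(N^{-1/2}).\tag{3.4}$$

For $s=1$ take $N=1$. For $s\ge2$ insert (3.4) into (1.4) and interchange summation and integration. In both cases $M_n(s-1)$ is at most a constant times the integral (1.5), and Theorem 2(ii) applies. ∎

## 4. Proof of Theorems 1 and 4

*Proof of Theorem 1.* Again let $k=s-1$. Constants may now depend on $\omega$.

The class $\mathcal C_\omega$ has Property (i). Indeed, $\varphi\equiv1$ gives $X$. Further, take a countable uniformly dense subset of $\Phi_\omega$. Approximating $\varphi+1/m$ within $1/m$, we see that each $\varphi\in\Phi_\omega$ is a uniform limit from above of members of this subset.

*Sufficiency of (1.2).* Put $t_j=2^{-j}\omega(2^{-j})$, so that $t_j/4\le t_{j+1}\le t_j/2$. In its Faber–Schauder expansion, $\varphi\in\Phi_\omega$ is a linear function plus, for each $j\ge1$, a combination of $2^{j-1}$ non-overlapping tent functions of height 1. The coefficients of level $j$ are bounded by $t_j/2$.

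Fix $m$ and drop the levels $j>m$. Round the coefficients of level $j\le m$ to multiples of $2^{j-m}t_m$, which leaves at most $3\cdot8^{m-j}$ values for each. Round $\varphi(0)$ and $\varphi(1)$ to multiples of $t_m$. The uniform error is at most $2t_m$, and at most $\exp\{C2^m\}$ functions arise. Hence $H(2\sqrt{t_m})\le C2^m$, and

$$\int_{2\sqrt{t_m}}^{2\sqrt{t_{m-1}}}\sqrt{1+H(\delta)}\,d\delta\le C\sqrt{\omega(2^{-m})}.\tag{4.1}$$

On this interval $\log(e/\delta)\le Cm$. So (1.2) implies (1.5), and $\mathcal C_\omega$ is $s$-admissible.

If (1.2) holds with $s=1$, then $\int_0^1\sqrt{H(\delta)}\,d\delta<\infty$. By Dudley's theorem [d78] this implies the Donsker property.

*Necessity of (1.2).* Let $K=2^{12}$, and suppose that the integral diverges. Equivalently,

$$\sum_{l\ge1}l^{k/2}\sqrt{\omega(K^{-l})}=\infty.\tag{4.2}$$

By Theorem 2(ii) it is enough to show that $M_n(k)\to\infty$. We do this in three steps.

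*Step 1: a finite family of curves.* The intervals of *level* $l$ are $[iK^{-l},(i+1)K^{-l})$, $0\le i<K^l$. Call such an interval *good* if, for each $1\le j<l$, its distance from the multiples of $K^{-j}$ is at least $8^{-(l-j)}K^{-j}$. Let $D_l$ be the union of the good intervals of level $l$. The excluded distances are multiples of $K^{-l}$, so $D_l$ has measure at least $1-2\sum_{i\ge1}8^{-i}=5/7$. Put

$$b_l(x)=\tfrac1{50}K^{-l}\omega(K^{-l})\sin^2(\pi K^lx)\,1_{D_l}(x).$$

If $j<l$ and $x\in D_l$, then $\sin^2(\pi K^jx)\ge4\cdot64^{-(l-j)}$. If also $b_j(x)>0$, this gives $b_l(x)\le64^{-(l-j)}b_j(x)$. Consequently

$$\sum_{l>j}b_l(x)\le\tfrac12b_j(x)\quad\text{whenever }b_j(x)>0.\tag{4.3}$$

Fix $L$. Consider the finitely many functions $\varphi=\sum_{l=1}^Le_lb_l$, where $e_l$ takes the values 0 and 1 and is constant on each interval of level $l$. Each $e_lb_l$ has a Lipschitz derivative, and its second difference with step $h$ is bounded by

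$$\tfrac1{50}\,\omega(K^{-l})\min(2K^{-l},\,2\pi^2h^2K^l).$$

The levels with $K^{-l}\le h$ contribute at most $\frac4{50}h\omega(h)$ in total. For the other levels $\omega(K^{-l})\le\omega(h)(K^lh)^{-1/2}$, so they contribute at most $\frac{4\pi^2}{50}h\omega(h)$. Hence $\varphi\in\Phi_\omega$. Clearly $0\le\varphi<1$.

*Step 2: a Gaussian field.* Fix $x$. Take a level $l\le L$ with $b_l(x)>0$, and digits $e_1,\dots,e_{l-1}\in\{0,1\}$ such that $e_j=0$ whenever $b_j(x)=0$. To these data attach the interval

$$\Big(\sum_{j<l}e_jb_j(x)+\tfrac12b_l(x),\ \ \sum_{j<l}e_jb_j(x)+b_l(x)\Big].\tag{4.4}$$

By (4.3), the intervals whose digit strings extend this one lie below it if $e_l=0$, and above it if $e_l=1$. Considering the first place where two strings differ, or where one of them ends, we see that the intervals (4.4) belonging to the same $x$ are pairwise disjoint.

Put $\Delta_r=\{l\colon2^r\le l<2^{r+1}\}$. Choose a parity such that (4.2) still diverges when restricted to the blocks $\Delta_r$, $r\ge1$, of this parity. Call the levels in these blocks *active*.

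Let $\gamma_1,\dots,\gamma_L$ be independent standard normal variables. If $y$ lies in an interval (4.4) whose level $l\in\Delta_r$ is active, put

$$G(x,y)=2^{-(r-1)/2}\sum_{j\in\Delta_{r-1},\ b_j(x)>0}(2e_j-1)\gamma_j.$$

Put $G=0$ elsewhere. By disjointness $G$ is well defined. It is a unit Gaussian field because $\Delta_{r-1}$ has $2^{r-1}$ elements.

*Step 3: the choice of a curve.* Fix $\gamma$ and let $g=|G|^k$, with $g\equiv1$ if $k=0$. Let $W$ be a white noise on the square. By the central limit theorem,

$$\liminf_{n\to\infty}\rho_n(g)\ge E\max_\varphi W(g1_{A_\varphi}),\tag{4.5}$$

where the maximum is over the family of Step 1.

We choose $e_1,\dots,e_L$ successively. Write $\varphi_{l-1}=\sum_{j<l}e_jb_j$. For an interval $I$ of level $l$ put

$$B_I=\{(x,y)\colon x\in I,\ \varphi_{l-1}(x)<y\le\varphi_{l-1}(x)+b_l(x)\},$$

and let $B_I^+$ be the part of $B_I$ where $y>\varphi_{l-1}(x)+b_l(x)/2$. The rule is as follows.

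- If $l$ is not active, put $e_l\equiv1\{\gamma_l>0\}$.
- If $l$ is active, put $e_l=1$ on $I$ exactly when $W(g1_{B_I^+})>0$.

For the resulting curve, $W(g1_{A_\varphi})=\sum_l\sum_Ie_l(I)\,W(g1_{B_I})$.

Condition on one of the finitely many values of $(e_1,\dots,e_{l-1})$. This event depends on $W$ only through the sets $B^+$ of earlier levels. By (4.3) these sets are disjoint from all the $B_I$ of level $l$, so on the latter $W$ is still a white noise. Hence a non-active level contributes zero to the expectation, while an active level contributes $(2\pi)^{-1/2}\sum_I\|g1_{B_I^+}\|_{L^2(\mu)}$.

Let $l\in\Delta_r$ be active. The vertical sections of $B_I^+$ are intervals (4.4), and the levels in $\Delta_{r-1}$ are not active. Therefore on $B_I^+$ the field $G$ equals

$$F_r(x)=2^{-(r-1)/2}\sum_{j\in\Delta_{r-1}}|\gamma_j|\,1\{b_j(x)>0\}.$$

Let $D_l'=D_l\cap\{x\colon|\sin(\pi K^lx)|\ge1/2\}$. The Cauchy–Schwarz inequality gives

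$$\sum_I\Big(\int_IF_r^{2k}\,\frac{b_l}2\,dx\Big)^{1/2}\ge K^{l/2}\int_0^1F_r^k\sqrt{\frac{b_l}2}\,dx\ge c\sqrt{\omega(K^{-l})}\int_{D_l'}F_r^k\,dx.$$

For every $j$ the set $D_l'\cap D_j$ has measure at least $\frac23-\frac47=\frac2{21}$, and $b_j>0$ almost everywhere on $D_j$. Taking expectations in $\gamma$, we get $E\int_{D_l'}F_r\,dx\ge c\,2^{r/2}\ge c\sqrt l$. For $k\ge1$ Jensen's inequality gives $E\int_{D_l'}F_r^k\,dx\ge c\,l^{k/2}$, and for $k=0$ this bound is immediate.

By (4.5) and Fatou's lemma,

$$\liminf_{n\to\infty}M_n(k)\ge c\sum_{l\le L,\ l\text{ active}}l^{k/2}\sqrt{\omega(K^{-l})}.$$

The right-hand side tends to infinity with $L$, which proves necessity.

For the particular $\omega$ in the theorem, both monotonicity conditions hold, and (1.2) means $\beta/2-(s-1)/2>1$. Theorem 1 is proved. ∎

*Proof of Theorem 4.* By (2.1), $\tau_n(N)\le\min(M_n(0),\sqrt n/N)$. Together with (1.4) and (2.2) this gives $M_n(k)\le C(\log n)^{k/2}M_n(0)$. The first assertion follows from (1.3).

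For lower layers put $\Psi(n)=E\sup_A\sum_{i\le n}\varepsilon_i1_A(\xi_i)$. By Hall's theorem this is the expected number of unmatched points of one sign in the up-right matching problem. It is known that

$$c\sqrt n(\log n)^{3/4}\le\Psi(n)\le C\sqrt n(\log n)^{3/4},\qquad n\ge2.$$

The lower estimate is due to Shor [sh], the upper one to Leighton and Shor [ls] and to Rhee and Talagrand [rt]. Thus $M_n(0)$ has order $(\log n)^{3/4}$. This gives the upper bound, and by (1.3) it settles the case $s=1$.

For the lower bound with $s\ge2$ we may assume that $n$ is large. Cut the square into $N^2$ equal open squares, $N=\lfloor n^{1/4}\rfloor$, indexed by $(a,b)\in\{1,\dots,N\}^2$. Let $B_j$ be the union of the squares with $a+b=j$. Points in different squares of $B_j$ are incomparable in the coordinatewise order. Hence the traces of a lower layer on the sample points of these squares can be chosen independently of each other.

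Each square contains at least $n/(2N^2)\ge\sqrt n/2$ sample points with probability at least $1/2$. It therefore contributes at least $cN^{-1}(\log n)^{3/4}$ to the corresponding $\rho_n(1_{B_j})$. There are $N^2$ squares and $2N-1$ sets $B_j$, so $\tau_n(2N-1)\ge c(\log n)^{3/4}$. The lower bounds in (1.4) and (1.3) complete the proof. ∎

*Remark.* Neither side of (1.4) is a criterion for a single multiplicity $s=k+1\ge2$.

First take $\beta=k+2$ in Theorem 1. By (3.4) and (4.1), $\tau(N)=O((\log N)^{-k/2})$. So the left-hand side of (1.4) is bounded, although the class is not $s$-admissible.

In the other direction, let $X=(0,1]$ with Lebesgue measure, $B_j=(2^{-j},2^{1-j}]$ and $a_j=(\log(j+1))^{-k/2}$. Cut $B_j$ into $\lceil2^ja_j^2\rceil$ equal intervals. Let $\mathcal C$ consist of $X$ and all unions of intervals taken from a single $B_j$. The central limit theorem gives $\liminf_n\rho_n(1_{B_j})\ge ca_j$, hence $\liminf_n\tau_n(N)\ge ca_N$. So the right-hand side of (1.4) tends to infinity with $n$.

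Nevertheless this class is $s$-admissible. By Lemma 1, the variances of the $R_n(g1_{B_j})$ add up to at most $8\int g^2d\mu$. Therefore

$$\rho_n(g)\le4\|g\|_{L^2(\mu)}+\sup_j\rho_n(g1_{B_j})\le4\|g\|_{L^2(\mu)}+C\sup_ja_jV_j,\qquad V_j=\Big(2^j\int_{B_j}g^2\,d\mu\Big)^{1/2}.$$

For $g=|G|^k$ we have $\|V_j\|_p\le Cp^{k/2}$ for $p\ge2$. Hence $P(a_jV_j>Ct^{k/2})\le(j+1)^{-t}$ for $t\ge3$. Summing over $j$ and integrating in $t$ shows that $\sup_nM_n(k)<\infty$.
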